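# Chi-Square Calibration of Event Weighted Periodicity Tests under Arbitrary Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The event weighted test of Bickel, Kleijn and Rice is specified by a template and a weight for each photon, and its significance is read from a chi-square limit. Pulsar searches use this limit far out in the tail, sometimes with a few photons carrying most of the weight. We ask for which templates it can be trusted whatever the weights, and show that an entropy inequality governs the answer. When the inequality holds strictly, the largest false alarm probability over all weights is asymptotic to the nominal one, with constant one. When it fails, as it does for $Z_m^2$ with $m\ge2$ and for the $H$-test, that probability is a fractional power of the nominal one. The template $1/n$ is extremal. For it we prove an explicit finite sample bound, by extending Dyson's integral to an inequality for unequal charges. We also quantify the cost in power.

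## 1 Introduction

Suppose that $N$ photons have been folded at a trial frequency, giving phases $U_1,\dots,U_N$ in $[0,1)$, and that weights $w_j\ge0$ have been computed from their energies and incidence angles. Bickel, Kleijn and Rice (2008; hereafter BKR) test for periodicity with

$$Q_w=\sum_{n\ge1}a_n|A_n|^2,\qquad A_n=\sum_{j=1}^N w_je^{2\pi inU_j}. \tag{1}$$

The sequence $a_n\ge 0$, their $|\alpha_n|^2$, is the *template*. It is *finite* if only finitely many terms are nonzero. We scale so that $\sum w_j^2=1$ and $\max a_n=1$.

We condition on $N$ and the weights, and take the null hypothesis to be that the phases are independent and uniform. In the Poisson model of BKR this is exact when the sensitivity and frequency are constant and a whole number of periods is observed. If all the weights are small, $Q_w$ is close in law to

$$Q_\infty=\sum_n a_nE_n,$$

where the $E_n$ are independent standard exponentials. The nominal $p$-value is computed from this weighted chi-square law.

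A blind search may need $p$-values of $10^{-18}$, about which the central limit theorem says nothing. The weights are dictated by the data, but the analyst chooses the template. Can it be chosen so that the nominal $p$-value is reliable for all weights?

Kerr (2011) and Bruel (2019) studied the calibration of the $Z_m^2$ and $H$ statistics by simulation. For a single harmonic, Nayar and Tkocz (2016), following Pinelis (1994), bound the true tail by a constant multiple of the nominal one. They use spherical symmetry, which is lost when there are two harmonics. Subgaussian bounds for quadratic forms (Hsu et al. 2012) allow several harmonics, but lose a factor that grows with the threshold and with the number of harmonics. Bobkov and Götze (2024) obtain a one-sided Gaussian comparison with asymptotic constant one for equally weighted sums of strictly subgaussian variables with densities. We borrow exponential tilting from them and from Talagrand (1995). Here, however, the weights are arbitrary, and the vector of harmonics is in general skewed and so not strictly subgaussian.

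Section 2 determines the worst case over all weights. Section 3 gives a finite sample bound that does not depend on the number of harmonics. Section 4 considers power and Section 5 gives examples. The proofs are in the Appendix.

## 2 Worst-case calibration

A *light curve* is a probability density $\gamma$ on $[0,1)$, extended periodically. Write $\gamma_n$ for its Fourier coefficients and $D(\gamma)=\int_0^1\gamma\log\gamma$. Define

$$\kappa(a)=\sup_{\gamma\not\equiv1}\frac{\sum_{n\ge1}a_n|\gamma_n|^2}{D(\gamma)} . \tag{2}$$

Weak sinusoids show that $\kappa\ge1$, and Pinsker's inequality shows that $\kappa<\infty$ for finite templates. Call the template *safe* if $\kappa=1$, that is, if

$$\sum_{n\ge1}a_n|\gamma_n|^2\le D(\gamma)\quad\text{for every light curve }\gamma. \tag{3}$$

Call it *strictly safe* if (3) is strict for every nonconstant $\gamma$.

**Theorem 1.** *Fix a finite template, and let $P^*(x)$ be the supremum of $P(Q_w>x)$ over all $N$ and all weights. As $x\to\infty$:*

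*(a) $\log P^*(x)\sim-x/\kappa$, and equal weights suffice to attain this rate.*

*(b) If the template is strictly safe, then*
$$\frac{P^*(x)}{P(Q_\infty>x)}\longrightarrow1 .$$

Part (a) is a routine large deviation argument and serves as a converse. The main assertion is (b), which assumes nothing about the weights and no relation between $x$ and $N$. In terms of the nominal $p$-value $p$, the theorem has the following consequence.

**Corollary.** *For a finite strictly safe template,*
$$\lim_{\alpha\to0}\ \sup_w\frac{P(p<\alpha)}{\alpha}=1,\qquad \lim_{\max w_j\to0}\ \sup_{0<\alpha<1}\frac{P(p<\alpha)}{\alpha}=1 .$$
*For a finite template that is not safe, $\sup_wP(p<\alpha)=\alpha^{1/\kappa+o(1)}$ as $\alpha\to0$. With $N$ equal weights, $\sup_\alpha P(p<\alpha)/\alpha$ then grows exponentially in $N$.*

So with a strictly safe template the Bonferroni correction is asymptotically valid as the number of trials grows, however few photons there are.

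To find out which templates are safe we use the Lorentzian, or wrapped Cauchy, light curves

$$\ell_q(t)=\frac{1-q}{|1-\sqrt q\,e^{2\pi it}|^2},\qquad 0<q<1 .$$

For $\gamma=\ell_q$,

$$|\gamma_n|^2=q^n,\qquad D(\gamma)=-\log(1-q)=\sum_{n\ge1}\frac{q^n}{n}. \tag{4}$$

**Proposition 2.**

*(a) A finite template with $a_n\le1/n$ for all $n$ is strictly safe. The infinite template $a_n=1/n$ is safe.*

*(b) A finite template with $a_{2n}\le1/n$ for all $n$ and $\sum_{n\text{ odd}}a_n\le1/2$ is strictly safe.*

*(c) A safe template satisfies $\sum_j a_{jn}q^j\le\sum_jq^j/j$ for all $n$ and $0<q<1$. In particular, $a_n=1$ forces $a_{2n}\le1/2$.*

*(d) For the $Z_m^2$ template, $a_1=\dots=a_m=1$, the constant is $\kappa_m\sim m/\log m$.*

Inequality (3) also arises in the study of mean-field phase transitions on the circle. In that setting Mun and Rosenzweig (2026) derived part (a) from the Lebedev–Milin inequality, and the extremal curves (4) and the threshold $1/2$ appear in their paper too. Part (b) allows a dominant second harmonic together with odd ones, the pattern BKR found in Crab, Geminga and Vela.

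## 3 The harmonic template

By Proposition 2, the template $a_n=1/n$ is safe, and ceases to be so if any coefficient after the first is raised. We call it the *harmonic template*. Since $\sum1/n$ diverges, we center the statistic:

$$\widetilde Q_w=\sum_{n\ge1}a_n(|A_n|^2-1).$$

The series converges in $L^2$ when $a_n\le1/n$. For the harmonic template it equals

$$-\sum_{j\ne k}w_jw_k\log|2\sin\pi(U_j-U_k)| ,$$

a weighted form of a statistic considered by Pycke (2010). Let $\gamma_E$ be Euler's constant. The limiting variable $\gamma_E+\sum(E_n-1)/n$ has the Gumbel law (see Antal et al. 2001), with moment generating function $\Gamma(1-\lambda)$ and tail asymptotic to $e^{-y}$.

**Theorem 3.** *Suppose $0\le a_n\le1/n$ for all $n$. For every $N$, all weights and $0\le\lambda<1$,*

$$Ee^{\lambda\widetilde Q_w}\le\frac{\Gamma(1-\lambda)}{\prod_j\Gamma(1-\lambda w_j^2)}\le e^{-\gamma_E\lambda}\,\Gamma(1-\lambda). \tag{5}$$

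*Consequently*

$$P(\widetilde Q_w+\gamma_E\ge y)\le y\,e^{1-y},\qquad y\ge1 . \tag{6}$$

For the harmonic template, the first inequality says that if $\beta_j>0$ and $\sum\beta_j^2<1$, then

$$\int_{[0,1]^N}\prod_{j<k}\big|e^{2\pi it_j}-e^{2\pi it_k}\big|^{-2\beta_j\beta_k}\,dt\ \le\ \frac{\Gamma(1-\sum_j\beta_j^2)}{\prod_j\Gamma(1-\beta_j^2)} . \tag{7}$$

For equal $\beta_j$ this is an equality, the integral of Dyson (1962). Letting $N\to\infty$ then shows that, for the harmonic template, the right side of (5) is exactly the supremum of the left side over all weights.

The integral in (7) is the partition function of an attractive logarithmic gas with unequal charges. For equal charges on tori of higher dimension, Delgadino et al. (2026) prove bounds uniform in $N$, with unspecified constants. We do not know of an earlier statement of (7). Our proof applies Hölder's inequality to the Fyodorov–Bouchaud formula. For comparison, the subgaussian method with $m$ harmonics gives only $Ee^{\lambda Q_w}\le(1-\lambda)^{-m}$.

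## 4 Power

BKR measure power by a signal to noise ratio, in which the template enters through the factor

$$\mathcal T(a,\gamma)=\frac{\sum a_n|\gamma_n|^2}{(\sum a_n^2)^{1/2}} .$$

Since $\sum a_n^2\ge1$, every safe template has $\mathcal T(a,\gamma)\le D(\gamma)$. By (4), the harmonic template has $\mathcal T(a,\ell_q)=(\sqrt6/\pi)D(\ell_q)$. *Against Lorentzian pulses of every width at once, it therefore attains at least $\sqrt6/\pi\approx0.78$ of the signal to noise ratio of the best safe template.*

Without the safety requirement, the best value against $\ell_q$ is $q/\sqrt{1-q^2}$, by the Cauchy–Schwarz inequality. Write $q=e^{-2\pi\epsilon}$, so that $\epsilon$ is the full width at half maximum before wrapping. As $\epsilon\to0$, every safe template has relative efficiency $O(\sqrt\epsilon\log(1/\epsilon))$. Safety is thus expensive for extremely narrow pulses. Table 1 shows that it costs little for widths from 1% to 20% of the period.

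*Table 1. Percent efficiency against Lorentzian pulses, relative to the best unrestricted template.*

| width $\epsilon$ | 0.20 | 0.10 | 0.05 | 0.02 | 0.01 |
|---|---|---|---|---|---|
| Rayleigh (strictly safe) | 96 | 85 | 68 | 47 | 34 |
| $Z_5^2$ (not safe) | 60 | 78 | 90 | 83 | 68 |
| $Z_{20}^2$ (not safe) | 30 | 41 | 57 | 82 | 90 |
| harmonic, 20 terms (strictly safe) | 89 | 96 | 97 | 89 | 77 |
| harmonic (safe) | 88 | 94 | 96 | 89 | 80 |

## 5 Examples

### 5.1 Template

For a template $(1,a_2)$ on the first two harmonics, the results give a complete answer. The ratio $P^*(x)/P(Q_\infty>x)$ tends to $1$ if $a_2\le1/2$, and grows exponentially if $a_2>1/2$.

By Proposition 2(c), the $Z_m^2$ test of Buccheri et al. (1983) is not safe for any $m\ge2$. A rectangular pulse of width $1/50$ has $D=\log50$ and $|\gamma_n|^2\ge1-(\pi n/50)^2/3$, which gives $\kappa_{20}>4.1$. The statistic $H=\max_{m\le20}(Z_m^2-4m+4)$ of de Jager et al. (1989) lies between $Z_{20}^2-76$ and $Z_{20}^2$, so it has the same tail exponents. For both $Z_{20}^2$ and $H$, the worst false alarm probability at a sufficiently small nominal level $\alpha$ exceeds $\alpha^{1/4}$.

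BKR suggest the template proportional to $(0.35,0.77,0.43,0.17,0.26)$, an average over three pulsars. We have not determined whether it is safe, and it appears to lie very near the boundary. Take $\gamma\propto\exp\sum_{n\le5}c_n\cos2\pi nt$ with $c=(0.691,1.600,0.743,0.245,0.324)$. Numerical quadrature gives $0.998$ for the ratio in (2). For the template proportional to $(0.354,0.766,0.434,0.174,0.264)$, which rounds to the same published values, it gives $1.007$.

### 5.2 Weight function

By Theorem 1(a), the worst exponent already occurs for cuts. Suppose a cut retains six photons. Their phases all fall in some arc of length $0.01$ with probability $6\times10^{-10}$. On this event the $Z_{20}^2$ template gives

$$Q_w\ge6\sum_{n\le20}\cos^2(\pi n/100)>104,$$

and the nominal $p$-value is below $2\times10^{-24}$.

With the harmonic template, truncated or not, (6) guarantees level $10^{-18}$ for all weights at the threshold $y=46.3$. The Gumbel limit would put the threshold at $41.4$.

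## 6 Conclusion and Discussion

The template determines the light curves to which the test is sensitive, and it also determines whether the calibration survives arbitrary weights. The truncated harmonic template has a nominal tail that is asymptotically the exact worst case. It also obeys the explicit bound (6) and is efficient over a wide range of single pulse widths.

Some questions remain open. For finite templates that are safe but not strictly safe, we prove only that the nominal exponent is correct. These are boundary cases, since keeping one largest coefficient and shrinking the others by any factor makes such a template strictly safe. We give no rate of convergence in Theorem 1(b). We do not know whether the factor $y$ in (6) can be replaced by a constant. Finally, all the results assume uniform phases under the null, and do not protect against exposure that is modulated at the trial frequency.

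## 7 Appendix

### 7.1 Worst-case calibration

Let $V(t)\in\mathbb R^d$ list the pairs $\sqrt{2a_n}(\cos2\pi nt,\sin2\pi nt)$ for which $a_n>0$. Then $V(U_1)$ has mean zero and diagonal covariance $\Sigma$, in which each $a_n$ appears twice. With $S=\sum w_jV(U_j)$ we have $Q_w=|S|^2/2$. Put

$$\Lambda(u)=\log\int_0^1e^{\langle u,V(t)\rangle}dt,\qquad s(u)=\tfrac12|u|^2-\Lambda(u),$$

$$\Lambda_w(u)=\sum_j\Lambda(w_ju),\qquad s_w(u)=\sum_js(w_ju)=\tfrac12|u|^2-\Lambda_w(u).$$

For $u\neq0$ the light curve $\gamma=e^{\langle u,V\rangle-\Lambda(u)}$ is nonconstant, and $\mu=\int V\gamma$ satisfies $|\mu|^2/2=\sum a_n|\gamma_n|^2$. Hence

$$\Lambda(u)=\langle u,\mu\rangle-D(\gamma)\le\langle u,\mu\rangle-\frac{|\mu|^2}{2\kappa}\le\frac{\kappa|u|^2}2 . \tag{8}$$

For a strictly safe template the first inequality is strict, so $s(u)>0$ for $u\ne0$.

**A mixture of tilts.** Let $\rho=\sqrt{2x}$, let $\sigma$ be surface measure on the sphere $|u|=\rho$, and set $J(r)=\int e^{ru_1}d\sigma(u)$. By Laplace's method, as $\rho\to\infty$,

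$$J(\rho)\sim(2\pi)^{(d-1)/2}e^{\rho^2},\qquad \tau:=J'(\rho)/J(\rho)\sim\rho .$$

Since $\log J$ is convex,

$$\int e^{\langle u,S\rangle}d\sigma(u)=J(|S|)\ge J(\rho)e^{\tau(|S|-\rho)}.$$

Let $P_u$ have density $e^{\langle u,S\rangle-\Lambda_w(u)}$ with respect to $P$. The phases remain independent under $P_u$. Divide the last inequality by its right side and integrate over the event $|S|>\rho$. This gives, uniformly in $w$,

$$P(Q_w>x)\le\frac{(1+o(1))\,e^{-x}}{(2\pi)^{(d-1)/2}}\int e^{-s_w(u)}h(u)\,d\sigma(u), \tag{9}$$

where $h(u)=E_u[e^{-\tau(|S|-\rho)};\,|S|>\rho]\le1$. The normalization $\max a_n=1$ has not been used in (9).

**Proof of Theorem 1(a).** Apply (9) to the coefficients $a_n/\kappa$, for which $s\ge0$ by (8). This gives $P^*(\kappa x)=O(\rho^{d-1}e^{-x})$.

Conversely, fix $\gamma$ with $D(\gamma)<\infty$ and a number $0<b<\sum a_n|\gamma_n|^2$. With $N$ equal weights, the event $Q_w>Nb$ says that the empirical distribution of the phases lies in a fixed weakly open set containing $\gamma$. By Sanov's theorem,

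$$P(Q_w>Nb)\ge e^{-N(D(\gamma)+o(1))}. \tag{10}$$

Take $N=\lceil x/b\rceil$, and then let $b/D(\gamma)$ approach $\kappa$. ∎

**Proof of Theorem 1(b).** The central limit theorem with equal weights gives $P^*(x)\ge P(Q_\infty>x)$, so only the upper bound is needed.

Let $k$ be the number of $n$ with $a_n=1$. Then $Q_\infty=G+G'$, where $G$ is gamma with shape $k$ and $G'=\sum_{a_n<1}a_nE_n$. For $g\ge0$ the ratio $P(G>x-g)/P(G>x)$ is at most $e^{g}$ and converges to it. By dominated convergence,

$$P(Q_\infty>x)\sim\frac{x^{k-1}e^{-x}}{(k-1)!}\prod_{a_n<1}\frac1{1-a_n}. \tag{11}$$

We use the following theorem of Bentkus (2005). If a sum of independent vectors $X_j$ in $\mathbb R^d$ has invertible covariance $K$, then its law and the Gaussian law with the same mean and covariance differ on any convex set by at most $C_d\sum E|K^{-1/2}(X_j-EX_j)|^3$.

Below, $C$ and $C_1$ depend only on the template. Fix a small $\delta>0$ and take $\rho\ge\delta^{-2}$.

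*Step 1: large weights.* Since $s$ is positive away from zero and $\Lambda(u)\le C|u|$,

$$c_\delta=\inf_{|u|\ge\delta}s(u)/|u|^2>0.$$

Let $W$ be the sum of $w_j^2$ over those $j$ with $w_j\rho>\delta$. If $W\ge1/\rho$, then $s_w\ge c_\delta\rho$ on the sphere. In that case (9) is $O(\rho^{d-1}e^{-c_\delta\rho}e^{-x})$, which is negligible compared with (11). We may therefore assume $W<1/\rho$, and then

$$\rho\sum_jw_j^3\le\delta+\rho W^{3/2}\le2\delta . \tag{12}$$

*Step 2: localization.* The third derivatives of $\Lambda$ are third central moments of a bounded vector, so they are bounded. Thus $\|\nabla^2\Lambda(u)-\Sigma\|\le C|u|$. By (12), the function $R(u)=\Lambda_w(u)-\frac12\langle u,\Sigma u\rangle$ satisfies

$$\|\nabla^2R\|\le C\delta,\qquad|\nabla R|\le C\delta\rho,\qquad|R|\le C\delta\rho^2\qquad(|u|\le\rho). \tag{13}$$

Write $u=(v,y)$, where $v\in\mathbb R^{2k}$ holds the coordinates with $a_n=1$. Let $B$ be the restriction of $I-\Sigma$ to the $y$ coordinates. It is positive definite, and

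$$s_w(u)=\tfrac12\langle y,By\rangle-R(u).$$

(If $d=2k$, omit $y$ and read $\det B=1$.) For suitable $C_1$ we have $s_w\ge\delta\rho^2$ on the part of the sphere where $|y|>C_1\sqrt\delta\rho$, so that part contributes negligibly to (9). Let $\Omega$ be the rest of the sphere, and write its points as

$$u=\big(\sqrt{\rho^2-|y|^2}\,\omega,\ y\big),\qquad|\omega|=1,\quad|y|\le C_1\sqrt\delta\rho\le\rho/2 .$$

*Step 3: the factor $h$.* Fix $u\in\Omega$ and identify $\omega$ with $(\omega,0)$. Under $P_u$, the vector $S$ has mean $\Sigma u+\nabla R(u)$ and covariance $K=\Sigma+\nabla^2R(u)$. By (13), this mean is within $C\sqrt\delta\rho$ of $\rho\omega$.

Let $Y$ be Gaussian with the same mean and covariance. By Chebyshev's inequality, $Y$ leaves the ball $|Y-EY|\le\sqrt\delta\rho$ with probability at most $C/(\delta\rho^2)\le C\delta/\rho$. Inside the ball, the derivative of $|Y|$ in the direction $\omega$ is $\langle Y,\omega\rangle/|Y|\ge1-C\delta$. Given the component of $Y$ orthogonal to $\omega$, the coordinate $\langle Y,\omega\rangle$ is normal with variance $1/\langle\omega,K^{-1}\omega\rangle\ge1-C\delta$. Hence, for all $r>0$,

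$$P(\rho<|Y|\le\rho+r)\le\frac{(1+C\delta)r}{\sqrt{2\pi}}+\frac{C\delta}\rho .$$

By (12) and Bentkus's theorem, applied to two balls, the same bound holds for $|S|$ under $P_u$. Therefore

$$h(u)=\int_0^\infty\tau e^{-\tau r}P_u(\rho<|S|\le\rho+r)\,dr\le\frac{1+C\delta+o(1)}{\sqrt{2\pi}\,\rho}. \tag{14}$$

*Step 4: the integral over $\Omega$.* In the coordinates above,

$$d\sigma=\rho(\rho^2-|y|^2)^{k-1}d\omega\,dy\le\rho^{2k-1}d\omega\,dy.$$

Fix $\omega$ and put $F(y)=s_w(u)$. The first and second derivatives of $y\mapsto u$ are bounded by $C$ and $C/\rho$ respectively. So (13) gives $\nabla^2F\ge B-C\delta I$.

Let $y^*$ minimize $F$ on the closed ball $|y|\le C_1\sqrt\delta\rho$. Skewness may move $y^*$ far from the origin, but safety guarantees $F(y^*)\ge0$. Also $\langle\nabla F(y^*),y-y^*\rangle\ge0$ on the ball. Thus

$$F(y)\ge\tfrac12\langle y-y^*,(B-C\delta I)(y-y^*)\rangle .$$

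Integrating over $y$ and then $\omega$,

$$\int_\Omega e^{-s_w}d\sigma\le(1+C\delta)\,\frac{2\pi^k\rho^{2k-1}}{(k-1)!}\,\frac{(2\pi)^{d/2-k}}{\sqrt{\det B}} . \tag{15}$$

Insert (14) and (15) in (9), and use $\rho^2=2x$ and $\sqrt{\det B}=\prod_{a_n<1}(1-a_n)$. The result is $1+C\delta+o(1)$ times the right side of (11), uniformly in $w$. Let $x\to\infty$ and then $\delta\to0$. ∎

**Proof of the Corollary.** The two statements about $\alpha\to0$ restate Theorem 1, in view of (11). For the limit as $\max w_j\to0$, Theorem 1(b) handles all $x$ above a large fixed $x_0$. For $x\le x_0$, Bentkus's theorem gives

$$|P(Q_w>x)-P(Q_\infty>x)|\le C\max w_j .$$

If $\kappa>1$, we can take $b>D(\gamma)$ in (10), and comparison with (11) at $x=Nb$ gives the exponential growth. ∎

### 7.2 Safe templates

The first Lebedev–Milin inequality (Duren 1983, §5.1) states that a real function $g$ of mean zero satisfies

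$$\log\int_0^1 e^g\le\sum_{n\ge1}n|g_n|^2 .$$

When the right side is finite, equality requires $g_n=\zeta^n/n$ for all $n\ge1$ and some $|\zeta|<1$. The inequality is therefore strict for a nonzero trigonometric polynomial. We also use the variational inequality $D(\gamma)\ge\int g\gamma-\log\int e^g$.

**Proof of Proposition 2.** (a) Following Mun and Rosenzweig, take $g_n=\gamma_n/|n|$ for $0<|n|\le m$, and $g_n=0$ otherwise. For nonconstant $\gamma$ this gives

$$\sum_{n=1}^m|\gamma_n|^2/n<D(\gamma). \tag{16}$$

If $g=0$, then (16) holds because its left side vanishes. Letting $m\to\infty$ covers the infinite template.

(b) Assume $0<D(\gamma)<\infty$. Write $\gamma=\bar\gamma(1+\eta)$, where $\bar\gamma(t)=\frac12[\gamma(t)+\gamma(t+\frac12)]$, $|\eta|\le1$ and $\eta(t+\frac12)=-\eta(t)$. Then

$$D(\gamma)-D(\bar\gamma)=\int\bar\gamma\,\frac{(1+\eta)\log(1+\eta)+(1-\eta)\log(1-\eta)}2\ \ge\ \frac12\int\bar\gamma\eta^2 ,$$

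with strict inequality unless $\gamma=\bar\gamma$.

For odd $n$, the Cauchy–Schwarz inequality gives $|\gamma_n|^2\le\int\bar\gamma\eta^2$. The odd terms in (3) therefore sum to at most $D(\gamma)-D(\bar\gamma)$, strictly unless $\gamma=\bar\gamma$.

The $\gamma_{2n}$ are the coefficients of the light curve $\bar\gamma(t/2)$, whose entropy is $D(\bar\gamma)$. By (16), the even terms sum to at most $D(\bar\gamma)$, strictly unless $\bar\gamma\equiv1$. Since $\gamma\not\equiv1$, one of these two inequalities is strict.

(c) The coefficients of $\ell_q$ are $q^{|n|/2}$, and

$$\log\ell_q(t)=\log(1-q)+\sum_{n\ne0}\frac{q^{|n|/2}}{|n|}e^{2\pi int}.$$

Parseval's identity gives (4). Apply (3) to $\ell_q(nt)$, which has the same entropy as $\ell_q$. If $a_n=1$, compare the coefficients of $q^2$ as $q\to0$.

(d) Taking $q=1-\epsilon/m$ in (4) gives $\kappa_m\ge(1-\epsilon)m/\log(m/\epsilon)$ for $0<\epsilon<1$.

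For the upper bound, let $K=\sup_{u\ne0}2\Lambda(u)/|u|^2$. The variational inequality with $g=\langle\mu/K,V\rangle$ and $\mu=\int V\gamma$ shows that $\kappa_m\le K$. The function $\langle u,V\rangle$ has mean zero and variance $|u|^2$, and is at most $r=\sqrt{2m}\,|u|$. Since $(e^z-1-z)/z^2$ is increasing,

$$\frac{2\Lambda(u)}{|u|^2}\le\frac{4m}{r^2}\log\Big(1+\frac{e^r-1-r}{2m}\Big).$$

For $r\le\frac12\log m$, the right side is at most $e^r\le\sqrt m$. For larger $r$, the logarithm is at most $\log2+(r-\log m)_+$. As $4(r-\log m)\le r^2/\log m$, the right side is then at most $m/\log m+16m\log2/(\log m)^2$. ∎

For the remark on boundary cases in Section 6, take $g=2\operatorname{Re}(\gamma_ne^{2\pi int})$. The integral $\int e^g$ is unchanged if the frequency $n$ is replaced by $1$, so the argument for (16) gives $|\gamma_n|^2<D(\gamma)$. Every single harmonic template is thus strictly safe. The shrunken template is a convex combination of such a template and a safe one.

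### 7.3 The harmonic template

Let $\xi_n,\xi_n'$ be independent standard normal variables, independent of the phases, and put

$$X_m(t)=\sum_{n\le m}\sqrt{2/n}\,(\xi_n\cos2\pi nt+\xi_n'\sin2\pi nt),$$

$$M_m(\beta)=\int_0^1e^{\beta X_m(t)-\frac12\beta^2EX_m(t)^2}dt .$$

For $0<\beta<1$, the martingale $M_m(\beta)$ converges in $L^1$. Its limit $M(\beta)$ is the total mass of the Gaussian multiplicative chaos of the field with covariance $-2\log|e^{2\pi it}-e^{2\pi it'}|$ (see Berestycki 2017). The formula conjectured by Fyodorov and Bouchaud (2008) and proved by Remy (2020, Theorem 1.1, with his parameter equal to $2\beta$) is

$$EM(\beta)^p=\frac{\Gamma(1-p\beta^2)}{\Gamma(1-\beta^2)^p}\qquad\text{for all real }p<\beta^{-2}. \tag{17}$$

By Jensen's inequality, (17) bounds $EM_m(\beta)^p$ from above when $1\le p<\beta^{-2}$.

**Proof of Theorem 3.** Discard zero weights, and assume $\lambda>0$. We have

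$$|A_n|^2-1=\sum_{j\ne k}w_jw_ke^{2\pi in(U_j-U_k)} . \tag{18}$$

These variables are orthogonal for distinct $n\ge1$ and have variance at most one, which gives the $L^2$ convergence of $\widetilde Q_w$. By Fatou's lemma along an almost surely convergent subsequence of partial sums, it suffices to treat templates supported on $n\le m$.

Expand $e^{\lambda\widetilde Q_w}$ in a power series and substitute (18). Each product of exponentials has expectation $0$ or $1$. So $Ee^{\lambda\widetilde Q_w}$ is a power series in the $a_n$ with nonnegative coefficients, and we may take $a_n=1/n$ for $n\le m$.

Put $\beta_j=\sqrt\lambda\,w_j$. The covariance of $X_m$ is $2\sum_{n\le m}n^{-1}\cos2\pi n(t-t')$. With the phases held fixed, (18) therefore gives

$$e^{\lambda\widetilde Q_w}=E_X\prod_je^{\beta_jX_m(U_j)-\frac12\beta_j^2EX_m(0)^2}.$$

Average over the independent phases, and apply Hölder's inequality with exponents $p_j=1/w_j^2$, whose reciprocals sum to one:

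$$Ee^{\lambda\widetilde Q_w}=E\prod_jM_m(\beta_j)\le\prod_j\big(EM_m(\beta_j)^{p_j}\big)^{1/p_j}.$$

For every $j$ we have $p_j\beta_j^2=\lambda<1$. So by (17) the product is at most

$$\prod_j\frac{\Gamma(1-\lambda)^{w_j^2}}{\Gamma(1-\lambda w_j^2)},$$

which is the middle term of (5).

The function $\log\Gamma(1-z)$ is convex, vanishes at $0$ and has slope $\gamma_E$ there. Hence $\Gamma(1-z)\ge e^{\gamma_Ez}$, which gives the second inequality in (5).

Finally, Markov's inequality with $\lambda=1-1/y$ bounds the left side of (6) by $e^{1-y}\Gamma(1/y)$. Since $\Gamma(1/y)=y\,\Gamma(1+1/y)\le y$ for $y\ge1$, this proves (6). ∎
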